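# Profile-based optimal stable matchings with random preferences on regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal stable matchings in the Roommates problem are NP-hard to find, yet random instances are solved quickly. We study a model between these extremes. An adversary chooses a $d$-regular graph of acceptable pairs on $n$ agents, and each agent ranks its neighbours uniformly at random.

We prove that the expected number of stable matchings is at most $d^{O(n/d)}$ on every such graph. Rank-maximal, generous, first-choice-maximal and egalitarian stable matchings can therefore be found in expected time $d^{O(n/d)}\,\mathrm{poly}(n)$. For the rank-maximal and first-choice-maximal criteria, the exponent is optimal up to polylogarithmic factors when $d=\Theta(n^\delta)$ and $0<\delta<1$, assuming the randomised Exponential Time Hypothesis.

As $d\to\infty$, with high probability every stable matching, if any exists, has a number of first choices asymptotic to its egalitarian cost divided by $d$. Maximising first choices thus asymptotically *maximises* the cost. Any stable matching approximates the maximum number of first choices within $(1+o(1))\sqrt d$, and within $1+o(1)$ if the least normalised eigenvalue of the graph is bounded away from $-1$. No polynomial-time algorithm achieves the factor $d^{1/3-\varepsilon}$ on all regular graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

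## 1 Introduction

In the Stable Roommates problem with Incomplete lists (SRI), a graph specifies which agents may be paired, and every agent ranks its neighbours. A matching is stable if no two neighbours would both rather be paired with each other. When there are several stable matchings, we can choose between them by their *profiles*, which count the agents who receive their first choice, their second choice, and so on.

Simola and Manlove [29] showed that the rank-maximal, generous and first-choice-maximal criteria are NP-hard even for lists of length 3. They also solved random instances with up to 200 agents. On these, optimising the cost or the number of first choices took hardly longer than finding any stable matching.

In those experiments both the graph and the preferences were random. In applications the graph comes from geography, playing strength or a network, and may be highly structured. We therefore ask what random preferences achieve by themselves. We let the graph be an arbitrary $d$-regular graph and obtain three kinds of results.

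**Exact algorithms.** The expected number of stable matchings is at most $d^{O(n/d)}$, so all these criteria can be optimised in expected polynomial time when $d=\Omega(n)$ (Theorem 1). The theorem covers some irregular graphs too, including all graphs of minimum degree at least $(1/2+\varepsilon)n$ and almost all graphs of any fixed density.

**The shape of the profile.** For large $d$, with high probability every stable matching satisfies

$$\text{number of first choices}\;\approx\;\frac{\text{sum of all ranks}}{d}\;\gtrsim\;\frac{n}{\sqrt d}$$

(Theorem 2). A rank-maximal stable matching is therefore nearly the worst one for the egalitarian criterion. If the graph is spectrally far from bipartite, the conflict disappears, because all stable matchings have the same limiting profile (Theorem 3). These two theorems do not assert that a stable matching exists.

**Hardness.** Under standard complexity assumptions, random preferences do not make the first-choice-maximal or rank-maximal criteria easy. The number of first choices cannot be approximated within $d^{1/3-\varepsilon}$ (Theorem 4). When $d=\Theta(n^\delta)$ with $0<\delta<1$, the exponent in Theorem 1 is optimal for these criteria up to polylogarithmic factors (Theorem 5).

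Section 2 gives background and definitions. Section 3 proves the inequality on which all five theorems rest and derives the exact algorithms. Section 4 contains the approximability results and Section 5 the hardness proofs. Section 6 lists open questions.

## 2 Background

### 2.1 Stable Roommates problem

Gale and Shapley [15] introduced the problem and showed that an instance may have no stable matching. Irving's algorithm [19, 16] finds one in polynomial time whenever one exists. All stable matchings can be listed with polynomial delay [16, 13]. Prosser [27] observed that random instances have few of them, which makes enumeration a practical way to optimise.

### 2.2 NP-hardness results and approximability

Egalitarian SRI is NP-hard and 2-approximable [12, 13], and remains NP-hard for lists of length 3 [8]. For the profile-based criteria see [7, 29]. In particular, the number of first choices has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [29]. Cheng and Rosenbaum [5] give exact algorithms for instances that are structurally close to bipartite ones.

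These hardness proofs all choose the preference lists. Like [29], we reduce from independent set, but we may choose only the graph. Hardness that survives randomisation has been studied for other problems by Bennett, Reichman and Shinkar [4].

### 2.3 Random instances

Knuth [21] expressed the probability that a given matching is stable as an integral. Pittel used this to show that the expected number of stable matchings is asymptotic to $e^{-1}d\ln d$ on $K_{d,d}$ [24]. He also showed that the total ranks of the two sides have product about $d^3$ [25]. On $K_n$ with $n$ even, the expected number tends to $e^{1/2}$ and the total rank is about $n^{3/2}$ [26]. A stable matching of $K_n$ exists with probability $\Omega(n^{-1/2})$ [26], and Chin and Michelen [6] proved that this probability tends to zero.

Mertens [22] studied grids and sparse random graphs numerically, and Kanoria, Min and Qian [20] analysed random bipartite graphs. Pęski [23] and Ashlagi, Braverman and Zhao [2] treated large dense markets with non-uniform preferences. Doubly stochastic scaling and exponentially distributed ranks, which appear below, also appear in [2]. We know of no earlier results of these kinds that hold for every regular graph.

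### 2.4 Formal definitions

#### 2.4.1 General terminology

**Definition 1.** An instance of SRI consists of an *acceptability graph* $G=(V,E)$ on $n$ agents and, for each agent, a strict order on its neighbours. An edge outside a matching $M$ *blocks* $M$ if each endpoint is unmatched or prefers the other endpoint to its partner. We write $\mathrm{bp}(M)$ for the number of blocking edges. The matching is *stable* if $\mathrm{bp}(M)=0$.

**Definition 2.** The *random instance* $I(G)$ is generated as follows. Each agent $v$ gives each neighbour $u$ an independent uniform *value* $X_{vu}\in[0,1]$ and prefers smaller values. Algorithms receive the resulting orders. For a matching $M$, the vector $x(M)$ has $x_v=X_{v,M(v)}$ if $v$ is matched and $x_v=1$ otherwise.

#### 2.4.2 Optimality criteria

**Definition 3.** Let $p_r(M)$ be the number of agents matched to their $r$th choice. The *profile* of $M$ is $\langle p_1,p_2,\dots\rangle$ and its *cost* is $c(M)=\sum_r r\,p_r(M)$.

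**Definition 4.** Among the stable matchings, an *egalitarian* one minimises the cost and a *first-choice-maximal* one maximises $p_1$. A *rank-maximal* one has lexicographically largest profile, and a *generous* one has lexicographically smallest reversed profile. FC-SRI is the problem of finding a first-choice-maximal stable matching.

An algorithm for any of these problems must report when there is no stable matching. A rank-maximal stable matching is first-choice-maximal, so lower bounds for FC-SRI also apply to rank-maximal SRI.

## 3 Exact algorithms

### 3.1 The number of stable matchings on balanced graphs

**Definition 5.** Let $d\ge2$. A graph is *$d$-balanced* if there are numbers $0<\mu_v\le d^{-1/2}$ such that $\mu_v\sum_{u\sim v}\mu_u=1$ for every agent $v$.

We put $\pi_{uv}=\mu_u\mu_v$ on edges and $\pi_{uv}=0$ elsewhere. The matrix $\pi$ is symmetric and doubly stochastic, with entries at most $1/d$.

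**Theorem 1.** *Let $G$ be $d$-balanced with maximum degree $\Delta$. The expected number of stable matchings of $I(G)$ is at most $\Delta^{O(n/d)}$. Consequently FC-SRI and rank-maximal, generous and egalitarian SRI can be solved on $I(G)$ in expected time $\Delta^{O(n/d)}\,\mathrm{poly}(n)$.*

By [24], disjoint copies of $K_{d,d}$ have $d^{\Omega(n/d)}$ stable matchings in expectation, so the first bound is tight. Before the proof, we describe some graphs to which it applies.

**Lemma 1.** *(a) Every $d$-regular graph is $d$-balanced. (b) So is every graph of minimum degree at least $(n+d)/2$. (c) For fixed $p>0$, the random graph $G(n,p)$ is $\Omega(n)$-balanced with probability $1-o(1)$.*

*Proof.* For (a) take $\mu_v=d^{-1/2}$. For (b) and (c) we use the symmetric scaling theorem [9]. It gives a positive solution to the equations of Definition 5 whenever the adjacency matrix has no nonempty $s\times t$ zero submatrix with $s+t\ge n$.

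In (b) a zero submatrix has $s,t<n/2$, so a solution exists. Let $N$ be the neighbourhood of $v$. Double stochasticity gives
$$d\le 2|N|-n\le\sum_{u,w\in N}\pi_{uw}\le\Big(\sum_{u\in N}\mu_u\Big)^2=\mu_v^{-2}.$$

In (c) put $\eta=p/4$. By Chernoff's bound, with probability $1-o(1)$ all degrees are at least $3\eta n$, and any two sets of at least $\eta n$ agents, disjoint or not, are joined by $\Omega(n^2)$ edges. Hence a solution exists. The entries of $\pi$ sum to $n$, so for some constant $C$ fewer than $\eta n$ agents have $\mu_u>C/\sqrt n$. An agent with $\mu_v<1/(2C\sqrt n)$ receives at least half its row sum from these, so there are at most $2\eta n$ such agents. Every agent therefore has at least $\eta n$ neighbours with $\mu_u\ge1/(2C\sqrt n)$, which gives $\mu_v=O(n^{-1/2})$. ∎

For the rest of this section $G$ is $d$-balanced. We assume $d\ge10$, since otherwise the trivial bound of $(\Delta+1)^n$ matchings suffices. Note that $d\le\Delta$ and $1/\mu_v\le\Delta$. Put
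$$\mathcal E=\frac nd\ln\Delta,\qquad \rho=1-\frac3d,\qquad Q(x)=\sum_{uv\in E}x_ux_v .$$
Let $\nu_v$ be Lebesgue measure on $[0,1]$ divided by $\mu_v$, together with an atom of mass $\sqrt e$ at $1$. Define a measure on $[0,1]^V$ by
$$\Omega_G(dx)=e^{-\rho Q(x)-n/2}\prod_v\nu_v(dx_v).$$
Sums over $u,v$ range over ordered pairs. Implied constants in the rest of this section are absolute.

### 3.2 Summing over matchings

The next lemma combines Knuth's integral with the random-order proof of Brégman's theorem, due to Radhakrishnan [28] and extended by Cuckler and Kahn [10].

**Lemma 2.** *For every measurable $\varphi\ge0$,*
$$\mathbb E\sum_M d^{-\mathrm{bp}(M)}\varphi(x(M))\le e^{O(\mathcal E)}\int\varphi\,d\Omega_G,$$
*where the sum is over all matchings of $G$.*

*Proof.* Fix $M$ and condition on $x=x(M)$. Each edge $uv\notin M$ blocks independently with probability $x_ux_v$. The conditional expectation of $d^{-\mathrm{bp}(M)}$ is therefore
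$$\prod_{uv\in E\setminus M}\big(1-(1-1/d)x_ux_v\big)\le e^{-(1-1/d)Q(x)}\prod_{uv\in M}e^{x_ux_v}.$$
Let $S$ be the set of matched agents. Put $w_{uv}=\pi_{uv}e^{x_ux_v}$ and $w(M)=\prod_{uv\in M}w_{uv}$. The last product above equals $w(M)/\prod_{v\in S}\mu_v$. We show that, for fixed $S$ and $x$,
$$\sum_{M\text{ perfect on }S}w(M)\le\exp\big(-|S|/2+2Q(x)/d+O(\mathcal E)\big).\tag{1}$$
Integrating over the coordinates in $S$ and summing over $S$ then gives the lemma.

We have $w_{uv}\le3/d$ and $\sum_uw_{uv}\le r_v$, where $r_v=1+\frac2d\sum_{u\sim v}x_ux_v$. Give the agents of $S$ independent uniform arrival times in $[0,1]$. An agent $v$ that is still free on arrival chooses a free agent $u\in S$ with probability proportional to $w_{uv}$. The process stops if there is no possible choice.

For fixed times, the outcome is $M$ with probability $w(M)/\prod_vR_v$. The product is over the agents that arrive before their partners in $M$, and $R_v$ is the total weight available to $v$. These probabilities sum to at most 1, so Jensen's inequality gives
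$$\sum_Mw(M)\exp\Big(-\mathbb E\sum_v\ln R_v\Big)\le1.$$

Suppose that $v$ arrives at time $1-s$. It precedes its partner with probability $s$. Given this, any other agent $u\in S$ is free with probability $s^2$, since both $u$ and $M(u)$ must arrive later. By concavity, the contribution of $v$ to the expectation is at most
$$\int_0^1s\ln(3/d+s^2r_v)\,ds\le\tfrac12\ln r_v+\tfrac12\int_0^1\ln(3/d+y)\,dy=\tfrac12\ln r_v-\tfrac12+O\Big(\frac{\ln d}d\Big).$$
Finally $\frac12\sum_v\ln r_v\le2Q(x)/d$, which proves (1). ∎

### 3.3 Bounding the integral

Let $Z$ be exponential with mean 1. For a bounded measurable function $g$ on $[0,1]$ and $\lambda>0$, define
$$\mathcal Lg(\lambda)=\mathbb E\,g(\min\{1,Z/\lambda\}).$$

**Lemma 3.** *Let $f:[0,1]\to[-\frac14,\frac14]$ be measurable. Put $F(\lambda)=\mathcal Lf(\lambda)-\frac14e^{-\lambda}$ and*
$$\Gamma(f)=\sup_{t\in\mathbb R^V}\sum_{u,v}\pi_{uv}\left[F\Big(\frac{e^{t_u}+e^{-t_v}}{2\mu_u}\Big)-\ln\cosh\frac{t_u+t_v}2\right].$$
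*Then*
$$\int\prod_v(1+f(x_v))\,d\Omega_G\le e^{\Gamma(f)+O(\mathcal E)}.$$

This is a bound of mean-field type; compare [3]. The size of the error is essential here. First choices occur at scale $n/\sqrt d$, so an error of $o(n)$ would not suffice. The proof reveals the coordinates in random order and predicts each one from averages of those already seen.

*Proof.* The derivative of $\mathcal Lf$ with respect to $\ln\lambda$ is $\mathbb E[(1-Z)f(\min\{1,Z/\lambda\})]$. It follows that $F$ is 1-Lipschitz as a function of $\ln\lambda$.

Write $\xi_u=x_u/\mu_u$. For real $s,t$, for $1\le k\le d+1$ and for $z\ge0$, define
$$\psi_k(z)=\frac{(k-1)z}{k+z}+8\ln\Big(1+\frac zk\Big),\qquad T_u(s,t,k)=\frac\rho2\,\xi_ue^s+\frac12\psi_k(\xi_ue^{-t}),$$
$$\Phi_u(s,t)=F\Big(\frac{e^s+e^{-t}}{2\mu_u}\Big)-\ln\frac{e^s+e^{-t}}2 .$$
The function $\Phi_u$ is 2-Lipschitz in $t$. Since $\ln\frac{e^s+e^{-t}}2=\frac{s-t}2+\ln\cosh\frac{s+t}2$ and $\pi$ is symmetric,
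$$\sum_{u,v}\pi_{uv}\Phi_u(t_u,t_v)\le\Gamma(f)\quad\text{for all }t\in\mathbb R^V.\tag{2}$$

**Claim 1.** *We have $\int(1+f(x_u))\,e^{-T_u(s,t,k)-\Phi_u(s,t)}\,\nu_u(dx_u)\le1+O(1/k)$.*

*Proof.* Put $y_1=\xi_ue^s/2$, $y_2=\xi_ue^{-t}/2$ and $y=y_1+y_2$. Then $T_u=\rho y_1+\frac12\psi_k(2y_2)$. We first show that
$$e^{-T_u}\le e^{-y}+O\Big(\frac1{k(1+y)^2}\Big).\tag{3}$$
Dropping the logarithm in $\psi_k$ and using $3/d\le6/k$ gives $T_u\ge y-3(1+y)^2/k$. This proves (3) when $(1+y)^2\le k$.

Otherwise it is enough to show $e^{-T_u}=O((1+y)^{-4})$. If $y_1\ge y/2$, then $T_u\ge y/4$. If not, then
$$T_u\ge\tfrac12\psi_k(y)\ge\tfrac14(\min\{k,y\}-1)+4\ln(1+y/k),$$
which suffices both for $y\le k$ and for $y>k$.

Now let $r=(e^s+e^{-t})/2$ and $\lambda=r/\mu_u$, so that $y=\lambda x_u$. Consider $r\int(1+f)e^{-T_u}d\nu_u$. By (3), its Lebesgue part is at most
$$\int_0^1(1+f(x))\lambda e^{-\lambda x}dx+O(1/k)\le1+\mathcal Lf(\lambda)-\tfrac34e^{-\lambda}+O(1/k).$$
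The atom contributes at most $3\mu_u\lambda e^{-\lambda}+O(1/k)$. Since $3\mu_u\lambda\le\frac12+\frac92\mu_u^2\lambda^2$ and $\mu_u^2\le2/k$, this is at most $\frac12e^{-\lambda}+O(1/k)$. The total is at most $e^{F(\lambda)}(1+O(1/k))$. The claim follows because $e^{-\Phi_u}=re^{-F(\lambda)}$. ∎

Give the agents independent uniform arrival times $\tau_u\in[0,1]$. For $\tau\in[0,1]$ put
$$S_v(\tau)=\Delta^{-3}+\sum_{w:\,\tau_w<\tau}\pi_{vw}\xi_w,\qquad k(\tau)=1+d\tau,\qquad t_v(\tau)=\ln\frac{d\,S_v(\tau)}{k(\tau)}.$$
Define
$$W_u=\sum_v\pi_{uv}\big[T_u(t_u,t_v,k)+\Phi_u(t_u,t_v)\big],$$
where $t_u$, $t_v$ and $k$ are all evaluated at time $\tau_u$.

**Claim 2.** *For every fixed $x$, we have $\mathbb E\sum_uW_u\le\rho Q(x)+n/2+\Gamma(f)+O(\mathcal E)$.*

*Proof.* Let $S_v^{-u}$ be $S_v$ with the term of $u$ omitted. It does not depend on $\tau_u$, and $S_v(\tau_u)=S_v^{-u}(\tau_u)$. Put $L_{uv}=\ln(1+\pi_{uv}\xi_u/S_v(\tau_u))$. This is the increase in $\ln S_v$ when $u$ arrives, so
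$$\sum_uL_{uv}\le5\ln\Delta.\tag{4}$$
We bound the three kinds of terms in $\sum_uW_u$ separately.

*The linear terms.* We have $\mathbb E\,e^{t_u(\tau_u)}\le d\Delta^{-3}+\sum_w\pi_{uw}\xi_w$. Also $\xi_u\le\Delta$ and $\sum_{u,w}\pi_{uw}\xi_u\xi_w=2Q(x)$. These terms therefore contribute at most $\rho Q(x)+n/d$.

*The terms with $\psi$.* Fix $v$. For an agent $u$, write $k=k(\tau_u)$ and $z=\xi_ue^{-t_v(\tau_u)}$, so that $z/k=\xi_u/(dS_v(\tau_u))$. Since $d\pi_{uv}\le1$,
$$\pi_{uv}\ln(1+z/k)\le\frac{L_{uv}}d,\qquad \pi_{uv}\frac{(k-1)z}{k+z}\le\frac{\tau_u\pi_{uv}\xi_u}{S^{-u}_v(\tau_u)+\pi_{uv}\xi_u}.$$
The first inequality uses concavity of the logarithm. An agent arrives before a fixed time $\tau$ with probability $\tau$, so
$$\sum_u\mathbb E\,\frac{\tau\pi_{uv}\xi_u}{S_v^{-u}(\tau)+\pi_{uv}\xi_u}=\mathbb E\sum_{u:\,\tau_u<\tau}\frac{\pi_{uv}\xi_u}{S_v(\tau)}\le1.$$
Integrating over $\tau$ and using (4) gives $\mathbb E\sum_u\pi_{uv}\psi_k(z)\le1+40(\ln\Delta)/d$. Summed over $v$, these terms contribute at most $n/2+O(\mathcal E)$.

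*The terms with $\Phi$.* At a fixed time $\tau$, restoring the term of $u$ leaves $t_u$ unchanged. It changes $t_v$ by at most $\ln(1+\pi_{uv}\xi_u/S_v^{-u}(\tau))$. Hence
$$\mathbb E\,\Phi_u(t_u(\tau_u),t_v(\tau_u))\le\int_0^1\mathbb E\,\Phi_u(t_u(\tau),t_v(\tau))\,d\tau+2\,\mathbb EL_{uv}.$$
Multiply by $\pi_{uv}$ and sum. By (2), (4) and $\pi_{uv}\le1/d$, the result is at most $\Gamma(f)+O(\mathcal E)$. ∎

Claim 2 and Jensen's inequality give, for every $x$,
$$e^{-\rho Q(x)-n/2}\le e^{\Gamma(f)+O(\mathcal E)}\;\mathbb E\prod_ue^{-W_u}.$$
Fix the arrival times. Then $W_u$ depends only on $x_u$ and on the coordinates of earlier agents. By Claim 1 and Hölder's inequality with weights $\pi_{uv}$,
$$\int(1+f(x_u))e^{-W_u}\,\nu_u(dx_u)\le1+O(1/k(\tau_u)),$$
whatever the earlier coordinates are. We integrate in reverse order of arrival and then average over the times. The result is at most $(1+O((\ln d)/d))^n=e^{O(\mathcal E)}$, which proves the lemma. ∎

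Now we can prove Theorem 1.

*Proof.* Apply Lemma 2 with $\varphi=1$ and Lemma 3 with $f=0$. Since $\Gamma(0)\le0$, the expected number of stable matchings is at most $e^{O(\mathcal E)}$. The algorithm lists them with polynomial delay and keeps the best. ∎

## 4 Approximability results

In this section $G$ is $d$-regular and $\mu_v=d^{-1/2}$.

### 4.1 First choices and cost on all regular graphs

**Theorem 2.** *For every $\varepsilon>0$ there are $\gamma>0$ and $d_0$ with the following property. Let $G$ be $d$-regular with $d\ge d_0$. With probability at least $1-e^{-\gamma n/\sqrt d}$, every matching $M$ of $I(G)$ with $\mathrm{bp}(M)\le\gamma n/(\sqrt d\ln d)$ leaves at most $\varepsilon n/\sqrt d$ agents unmatched and satisfies*
$$c(M)\ge(1-\varepsilon)n\sqrt d,\qquad(1-\varepsilon)\frac{c(M)}d\le p_1(M)\le(1+\varepsilon)\frac{c(M)}d.$$

Since $p_1\le n$, on this event any stable matching is a $(1+O(\varepsilon))\sqrt d$-approximation for FC-SRI. A rank-maximal stable matching has nearly the largest cost of any stable matching, and an egalitarian one has nearly the fewest first choices. These conclusions survive conditioning on the existence of a stable matching, provided that this event has probability $e^{-o(n/\sqrt d)}$.

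We say that a property of matchings holds *typically* if it holds in the sense of Theorem 2, with $\gamma$ and $d_0$ depending only on the fixed parameters. A fixed number of typical properties typically hold together.

To pass from values to ranks, let $U_r$ be the $r$th smallest of $d$ independent uniform values. Give unmatched agents rank $d+1$ and put $U_{d+1}=1$. For a function $g$ define $\hat g(r)=\mathbb E\,g(U_r)$ and $g[M]=\sum_v\hat g(r_v)$, where $r_v$ is the rank that $v$ receives in $M$.

**Lemma 4.** *Fix $0<\varepsilon\le\frac12$ and $0<\theta\le\varepsilon^2/4$. Let $g,g':[0,1]\to[0,1/\varepsilon]$ be measurable, and put $f=\theta(g-(1+\varepsilon)g')$. If $\Gamma(f)\le0$, then typically*
$$(1-\varepsilon)\,g[M]\le(1+2\varepsilon)\,g'[M]+\varepsilon n/\sqrt d.$$

*Proof.* The sorted values of the agents are independent of each other and of the preference orders. Lemmas 2 and 3 therefore give
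$$\mathbb E\sum_Md^{-\mathrm{bp}(M)}\prod_v(1+\hat f(r_v))\le e^{O(\mathcal E)}.$$
Since $|\hat f|\le\varepsilon/2$,
$$\ln(1+\hat f)\ge\hat f-\tfrac\varepsilon2|\hat f|\ge\theta\big((1-\varepsilon)\hat g-(1+2\varepsilon)\hat g'\big).$$
For a matching that violates the conclusion, the product exceeds $e^{\theta\varepsilon n/\sqrt d}$. Markov's inequality finishes the proof, because $\mathcal E=o(n/\sqrt d)$ as $d\to\infty$. ∎

*Proof of Theorem 2.* Consider an edge $uv$ in the definition of $\Gamma(f)$, and put $b=\cosh\frac{t_u+t_v}2$. The arguments of $F$ for the pairs $(u,v)$ and $(v,u)$ have product $db^2$. Dividing both by $b$ changes the sum of the two values of $F$ by at most $2\ln b$. Hence
$$\Gamma(f)\le\frac n2\,\sup_{\lambda\lambda'=d}\big(F(\lambda)+F(\lambda')\big).\tag{5}$$

We may assume that $\varepsilon$ is small. For $\delta\in\{\varepsilon,1\}$ we use the functions
$$\iota(x)=x,\qquad\kappa(x)=d^{-1/2},\qquad\chi(x)=\mathbf 1[x=1],\qquad g_\delta(x)=\delta^{-1}\mathbf 1[x\le\delta/d].$$
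We check that Lemma 4 applies, with $\theta$ small in terms of $\varepsilon$, to the pairs $(\chi,0)$, $(\kappa,\iota)$, $(g_\delta,\iota)$ and $(\iota,g_\delta)$. For the first pair, $F(\lambda)=(\theta-\frac14)e^{-\lambda}\le0$.

For the others let $\lambda\lambda'=d$. If $\min\{\lambda,\lambda'\}\le2/\varepsilon$, then
$$F(\lambda)+F(\lambda')\le2\|f\|_\infty-\tfrac14e^{-2/\varepsilon}\le0$$
for small $\theta$. Otherwise both
$$\mathcal L\iota(\lambda)=\frac{1-e^{-\lambda}}\lambda\qquad\text{and}\qquad\mathcal Lg_\delta(\lambda')=\frac{1-e^{-\delta/\lambda}}\delta$$
lie between $(1-\varepsilon/2)/\lambda$ and $1/\lambda$. The same holds with $\lambda$ and $\lambda'$ exchanged, and $1/\lambda+1/\lambda'\ge2/\sqrt d$. So $\mathcal Lf(\lambda)+\mathcal Lf(\lambda')\le0$ for each pair, and (5) gives $\Gamma(f)\le0$.

It follows that typically
$$\chi[M]=O(\varepsilon)\frac n{\sqrt d},\qquad\iota[M]\ge(1-O(\varepsilon))\frac n{\sqrt d},\qquad g_\delta[M]=(1\pm O(\varepsilon))\,\iota[M].$$
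Here $\chi[M]$ is the number of unmatched agents, and $\iota[M]=c(M)/(d+1)+\chi[M]$.

It remains to compare $g_\varepsilon[M]$ with $p_1(M)$. We have $1-\varepsilon\le\hat g_\varepsilon(1)\le1$. For $2\le r\le d$, the density of $U_r$ is proportional to $x^{r-1}(1-x)^{d-r}$. This gives $\Pr[U_r\le\varepsilon/d]\le e\,\varepsilon^r\Pr[U_r\le1/d]$. Therefore
$$(1-\varepsilon)p_1(M)\le g_\varepsilon[M]\le p_1(M)+e\varepsilon\,g_1[M],$$
and so $p_1(M)=(1\pm O(\varepsilon))\iota[M]$. Rescaling $\varepsilon$ completes the proof. ∎

### 4.2 Regular graphs that are far from bipartite

**Theorem 3.** *Fix $\varepsilon,\beta>0$. Let $G$ be $d$-regular, with least adjacency eigenvalue at least $-(1-\beta)d$. Then typically*
$$c(M)=(1\pm\varepsilon)\,n\sqrt d,\qquad p_1(M)=(1\pm\varepsilon)\,n/\sqrt d,$$
*and for every $a\ge0$ the number of agents who receive rank at most $a\sqrt d$ is $(1-e^{-a}\pm\varepsilon)n$.*

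On these graphs, with high probability as $d\to\infty$, any stable matching returned by Irving's algorithm is asymptotically optimal for both FC-SRI and egalitarian SRI.

*Proof.* Let $g$ be $\iota$, or the indicator of $[0,a/\sqrt d]$ for a fixed $a>0$. In both cases $\ln\mathcal Lg$ is 1-Lipschitz in $\ln\lambda$. Let $\bar g$ be the constant function with value $\mathcal Lg(\sqrt d)$. We apply Lemma 4 to the pairs $(g,\bar g)$ and $(\bar g,g)$, again with $\varepsilon$ small.

Fix $t\in\mathbb R^V$ and put $\eta=\ln(1+\varepsilon)$. Let $B$ be the set of agents with $|t_v|>\eta$. If $u,v\notin B$, the argument of $F$ is within a factor $1+\varepsilon$ of $\sqrt d$, so $F\le0$ there. The terms with $F$ thus contribute at most $2\|f\|_\infty|B|$ to the sum defining $\Gamma(f)$.

Let $\bar t_v$ be $t_v$ clipped to $[-1,1]$. Then $|\bar t_u+\bar t_v|\le\min\{|t_u+t_v|,2\}$. Also $\ln\cosh(y/2)\ge\frac1{10}\min\{y^2,4\}$. The eigenvalue condition gives
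$$\sum_{u,v}\pi_{uv}\ln\cosh\frac{t_u+t_v}2\ge\frac1{10}\sum_{u,v}\pi_{uv}(\bar t_u+\bar t_v)^2\ge\frac\beta5\sum_v\bar t_v^{\,2}\ge\frac{\beta\eta^2}5|B|.$$
So $\Gamma(f)\le0$ when $\theta$ is small in terms of $\varepsilon$ and $\beta$. Typically, therefore,
$$g[M]=(1\pm O(\varepsilon))\,n\bar g\pm O(\varepsilon n/\sqrt d).$$

With $g=\iota$, this and Theorem 2 give the cost and the number of first choices. Now let $g$ be the indicator. For large $d$, Chebyshev's inequality gives $\hat g(r)\ge1-\varepsilon$ for $r\le(a-\varepsilon)\sqrt d$ and $\hat g(r)\le\varepsilon$ for $r\ge(a+\varepsilon)\sqrt d$. Apply this to the positive multiples $a$ of $\varepsilon$ up to $1/\varepsilon$. Monotonicity in $a$ and a rescaling of $\varepsilon$ give the last assertion. ∎

## 5 Hardness proofs

Throughout this section $q=(\ln d)^4/d$, and $\alpha(H)$ is the independence number of a graph $H$.

### 5.1 Inapproximability of FC-SRI with random preferences

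**Theorem 4.** *Fix $\varepsilon>0$. Suppose that a randomised polynomial-time algorithm approximates FC-SRI on $I(G)$ within $d^{1/3-\varepsilon}$, with probability at least $2/3$, for every regular graph $G$ of degree $d$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for the factor $n^{1/4-\varepsilon}$.*

The hard graphs have $d=n^{3/4+o(1)}$, and their random instances have a stable matching with probability $1-o(1)$. Our gadget is a nearly complete bipartite graph, whose stable matchings can favour either side by a chosen amount. The following lemma makes this precise. It is a variant of known results on truncated random lists [25, 20].

**Lemma 5.** *Let $B$ be $K_{d,d}$ minus a matching, and let $q\le\ell\le1$. With probability $1-d^{-\omega(1)}$, the instance $I(B)$ has a stable perfect matching with $x_v\le\ell$ for all left agents and $x_v\le q/\ell$ for all right agents.*

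We say that such a matching has *level* $\ell$.

*Proof.* Keep the edges with left value at most $\ell$ and right value at most $q/\ell$. The truncated instance is bipartite, so it has a stable matching. If that matching is perfect, it is stable in $I(B)$.

Fix a matching with $j=d-k$ edges, where $k\ge1$. The probability that it is a stable matching of the truncated instance is at most
$$q^j\int\exp\Big(-q\sum y_vz_w\Big).$$
Here $y_v,z_w\in[0,1]$ are the rescaled left and right values, set to 1 for unmatched agents. The integral is over the matched agents, and the sum is over the edges of $B$ outside the matching. There are at most $d^{2k}j!$ matchings with $j$ edges. The case $j=0$ contributes at most $e^{-qd(d-1)}$, so let $j\ge1$.

Put $Y=\sum_vy_v$. The region $Y<4$ requires $k\le3$ and contributes $O(d^6(4q)^{d-3})$ in total.

Now let $Y\ge4$. The coefficient of $z_w$ in the sum is $Y-b_w$, where $0\le b_w\le2$ and $\sum_wb_w\le2Y$. Integrating over $z_w$ for a matched agent gives at most $e^{2b_w/Y}/(qY)$. An unmatched right agent gives a factor of at most $e^{-qY/2}$. The sum $Y-k$ of the $j$ remaining variables has density at most $(Y-k)^{j-1}/(j-1)!$. So this region contributes at most
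$$\frac{e^4}{(j-1)!}\int_k^d\exp\Big(-k\Big[\frac{j-1}Y+\frac{qY}2\Big]\Big)dY$$
for each matching. The square bracket is at least $\frac12\ln^2d$. This follows from the AM–GM inequality if $k\le d/2$, and from $Y\ge k$ otherwise. The total is at most $\sum_{k\ge1}e^4d^{2k+2}e^{-k(\ln^2d)/2}=d^{-\omega(1)}$. ∎

**The construction.** Let $H$ have $h\le d^{O(1)}$ vertices, with all degrees between $D_-\ge1$ and $D_+$. Let $m$ be a positive even integer, put $K=mD_+$, and assume that
$$K\le d^{2/3}/\ln^3d.\tag{6}$$
We build $G$ in three steps.

1. For each vertex $A$ of $H$, take a copy of $K_{d,d}$ with left agents $v_1,\dots,v_d$ and right agents $w_1,\dots,w_d$. Delete the edges $v_iw_i$ for $i\le k_A$, where $k_A=m\deg_H(A)$. The result is *block* $A$.
2. In each block $A$, add the *right links* $w_1w_2,\ w_3w_4,\ \dots,\ w_{k_A-1}w_{k_A}$.
3. For each edge $AB$ of $H$, add $m$ *left links* between left agents of $A$ and left agents of $B$. Do this so that each of $v_1,\dots,v_{k_A}$ in block $A$ lies on exactly one link.

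The graph $G$ is $d$-regular, with $n=2hd$ and $\mathcal E=2h\ln d$. We use four events.

- **(E1)** Every stable matching has $c(M)/(2d)\le p_1(M)\le2c(M)/d$.
- **(E2)** The rank that any agent $v$ gives any neighbour $u$ lies between $dX_{vu}/3-O(\ln d)$ and $2dX_{vu}+O(\ln d)$.
- **(E3)** Every block, without its links, has a stable matching of level $\ell$ for every power of two $\ell\in[q,1]$.
- **(E4)** In every block, at least half the left agents lie on no block edge with left value at most $1/(4qd)$ and right value at most $q$.

By Theorem 2, (E1) fails with probability at most $e^{-h}$ for large $d$. The other events hold with probability $1-o(1)$, even conditionally on any values of the links. For (E3) this is Lemma 5. For (E2) and (E4) it is Chernoff's bound; in (E4) the left agents fail independently, each with probability at most $1/4$.

In a block matched at level 1, the agents in (E4) receive rank $\Omega(d/\ln^4d)$. On these events, therefore,
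$$\text{a stable matching with }j\text{ blocks at level 1 has }p_1=\Omega(jd/\ln^4d).\tag{7}$$

**Claim 3.** *If $hK^2\le d^2/\ln^9d$, then with probability $1-o(1)$ there is a stable matching with at least $\alpha(H)/2$ blocks at level 1.*

*Proof.* For each right link of block $A$ take the larger of its two values, and let $\sigma_A$ be the least of these. Then $\Pr[\sigma_A\le s]\le Ks^2$, so $\mathbb E[1/\sigma_A]\le2\sqrt K$. Let $\ell_A$ be the power of two in $(q/\sigma_A,2q/\sigma_A]$. Then $\mathbb E\,\ell_A\le4q\sqrt K$, and all $\ell_A$ are at most 1 except with probability $4hKq^2=o(1)$.

If block $A$ is matched at a level of at least $\ell_A$, none of its right links blocks. The numbers $\ell_A$ are independent of each other and of the left links. So the expected number of left links, between any blocks $A$ and $B$, with values at most $\ell_A$ and $\ell_B$ at the respective ends is at most $16hK^2q^2=o(1)$. We may assume that there are none.

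Let $J$ be a maximum independent set of $H$. Call $A\in J$ *active* if every left link from $A$ to a block $B$ has value greater than $\ell_B$ at its end in $B$. By (6), $A$ fails to be active with probability at most $4qK^{3/2}=o(1)$. By Markov's inequality, at least half of $J$ is active with probability $1-o(1)$.

Match the active blocks at level 1, and every other block $B$ at level $\ell_B$. No block edge or right link blocks. No left link joins two active blocks, and the conditions above show that no other left link blocks. ∎

**Claim 4.** *Put $R=h\ln d\,\big(1/m+1/\sqrt{mD_-}\big)$. With probability at least $1-e^{-h}$, every stable matching has $\sum_vx_v\le d\,(\alpha(H)+O(R))$.*

*Proof.* Obtain $G_0$ from $G$ by deleting all links and all remaining edges $v_iw_i$. This graph is $(d-1)$-regular. Let $Q_L$ and $Q_R$ be the parts of $Q$ that come from left and right links. Comparing the definitions of the two measures gives
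$$\Omega_G\le e^{O(\mathcal E)}\,e^{-(Q_L+Q_R)/2}\,\Omega_{G_0}.$$
By Lemma 3, $\Omega_{G_0}$ has total mass at most $e^{O(\mathcal E)}$. It is invariant under permuting the indices $1,\dots,d$ within any block.

Fix $x$. Let $s_A$ be the mean of $x$ over the left agents of $A$ minus $K/d$, or zero if this is negative. Define $s'_A$ in the same way for the right agents.

Apply independent uniform permutations in the blocks, and reveal the ends of the left links one at a time. At most $K$ indices of each block are used, so each new end in $A$ has conditional mean at least $s_A$. Since $e^{-z/2}\le1-z/3$ on $[0,1]$, the average of $e^{-Q_L/2}$ over the permutations is at most $1/\varphi(x)$, where
$$\varphi(x)=\exp\Big(\frac m3\sum_{AB\in E(H)}s_As_B\Big).$$
The function $\varphi$ is invariant under the permutations, so $\int\varphi\,d\Omega_G\le e^{O(\mathcal E)}$. The same argument for the right links applies to the function $\exp\big(\frac{mD_-}6\sum_A(s'_A)^2\big)$.

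By Lemma 2 and Markov's inequality, with probability at least $1-e^{-h}$ every stable matching satisfies
$$m\sum_{AB\in E(H)}s_As_B=O(h\ln d),\qquad mD_-\sum_A(s'_A)^2=O(h\ln d).$$
The second bound and the Cauchy–Schwarz inequality give $\sum_As'_A=O(R)$.

For the left agents, select each vertex $A$ of $H$ independently with probability $s_A$. Then discard one end of each edge whose ends are both selected. An independent set remains, so
$$\sum_As_A\le\alpha(H)+\sum_{AB\in E(H)}s_As_B=\alpha(H)+O(R).$$
Finally $\sum_vx_v\le d\sum_A(s_A+s'_A)+2hK$, and $hK\le dR$ by (6). ∎

Let OPT be the maximum number of first choices in a stable matching. Claim 4 with (E1) and (E2) bounds it from above, and Claim 3 with (7) bounds it from below. Under the hypothesis of Claim 3, with probability $1-o(1)$,
$$\Omega\big(\alpha(H)/\ln^4d\big)\le\mathrm{OPT}/d\le O\big(\alpha(H)+R\big).\tag{8}$$

*Proof of Theorem 4.* For every $\zeta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{1-\zeta}$ from those with $\alpha\le N^\zeta$ [17, 30]. Given such a graph, add $N$ vertices adjacent to all other vertices. The result $H$ has the same independence number, and we can take $h=2N$, $D_-=N$ and $D_+=h$.

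Put $m=h$ and $d=\lceil h^3\ln^5h\rceil$. For large $N$, both (6) and the hypothesis of Claim 3 hold, and $R=O(\ln d)$. By (8), the values of OPT in the two cases differ by a factor of at least $h^{1-2\zeta-o(1)}$. Moreover $h=d^{1/3-o(1)}=n^{1/4-o(1)}$. For small $\zeta$, we can distinguish the cases by sampling $I(G)$, running the algorithm and counting first choices. ∎

### 5.2 A lower bound for exact algorithms

By the sparsification lemma [18], the *randomised Exponential Time Hypothesis* implies that no bounded-error algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$.

**Theorem 5.** *Assume the randomised Exponential Time Hypothesis and fix $0<\delta<1$. There is a constant $C$ such that the following holds for FC-SRI and rank-maximal SRI, where $G$ ranges over the $d$-regular graphs with $n^\delta\le d\le2n^\delta$.*

*(a) No always-correct algorithm has expected running time $2^{O(n/(d\ln^Cn))}$ on $I(G)$ for every $G$.*

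*(b) If $\delta>1/3$, no algorithm with this running time is correct on $I(G)$ with probability at least $2/3$ for every $G$.*

We first record the problem from which we reduce. It is a standard combination of [11], [14] and [1].

**Lemma 6.** *A 3-SAT formula with $N$ clauses can be mapped in polynomial time to a graph $H$ on $h$ vertices and a number $\alpha_0$ with these properties. Both $h$ and $\alpha_0$ are within a factor $\ln^{O(1)}N$ of $N$, and all degrees lie between 1 and $\ln^{O(1)}N$. If the formula is satisfiable then $\alpha(H)\ge\alpha_0\ln^5N$, and otherwise $\alpha(H)\le\alpha_0$.*

*Proof.* Dinur's theorem [11] gives a bounded-degree constraint system over a fixed alphabet, with size $N\ln^{O(1)}N$ and a constant gap. Its conflict graph $H_0$ [14] has bounded degree. Taking copies if necessary, it has $h_0\ge N$ vertices. Its independence ratio is at least $a$ in the satisfiable case and at most $b$ otherwise, where $b$ and $a-b$ are $\Omega(1)$.

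Place on $V(H_0)$ an expander of constant degree $D$ whose nontrivial normalised eigenvalues are at most $\lambda=\min\{b,a-b\}/8$ in absolute value. By [1], a set of density $z\ge b$ contains a fraction between $(z-2\lambda)^j$ and $(z+2\lambda)^j$ of all walks on $j$ vertices.

Take as vertices those walks that are independent in $H_0$, and join two of them if their union is not independent. The independence number is the largest number of walks inside one independent set of $H_0$. The degrees are $O(j^2D^j)$.

A suitable $j=\Theta(\ln\ln N)$ gives a gap of $\ln^6N$, with upper bound $\alpha_1=\lceil(b+2\lambda)^jh_0D^{j-1}\rceil$ in the unsatisfiable case. Finally add $\alpha_1$ isolated vertices, replace every vertex by two adjacent twins, and put $\alpha_0=2\alpha_1$. ∎

*Proof of Theorem 5.* Apply the construction to the graph of Lemma 6, with $d=\lceil(2h)^{\delta/(1-\delta)}\rceil$. Then $n^\delta\le d\le2n^\delta$. Choose $m=\ln^{O(1)}N$ large enough that $R\le\alpha_0$. Since $K=\ln^{O(1)}N$, condition (6) holds.

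Whenever (8) holds, OPT determines whether the formula is satisfiable. Also $n/d=2h\le N\ln^{O(1)}N$, so for large $C$ the stated running time is $2^{o(N)}$. If $\delta>1/3$, then $h\le d^{2-\Omega(1)}$ and Claim 3 applies. This proves (b).

For (a), condition on the event $\mathcal A$ that all values on links exceed $2\sqrt q$. We can sample from this distribution directly, and
$$\Pr[\mathcal A]\ge(1-2\sqrt q)^{2hK}\ge\exp\big(-h^{1-\Omega(1)}\big).$$
The conditional expected running time is therefore still $2^{o(N)}$. Event (E1) and Claim 4 fail with probability at most $e^{-h}$ each, so they hold with conditional probability $1-o(1)$. So do (E2)–(E4).

Match the blocks of a maximum independent set at level 1, and the others at a level in $[\sqrt q,2\sqrt q)$. Every link has an end $v$ with $x_v\le2\sqrt q$, so no link blocks. By (7), the bounds (8) again hold. Stopping the algorithm after ten times the bound on its conditional expected running time decides 3-SAT with bounded error in time $2^{o(N)}$. ∎

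## 6 Conclusions and future work

Random preferences make the four optimality criteria tractable on average on every dense regular graph. On sparser regular graphs, under the assumptions of Section 5, FC-SRI and rank-maximal SRI remain hard, and the exponent of their running time is governed by $n/d$. For large $d$, the number of first choices and the cost carry asymptotically the same information on every regular graph.

Several questions remain open. The best approximation factor for FC-SRI in this model lies between $d^{1/3-o(1)}$ and $(1+o(1))\sqrt d$, and we have not closed this gap. We have also proved no lower bound for generous or egalitarian SRI. Our reduction rewards blocks that favour one side, whereas these criteria favour balance, so they may be easier.

Theorems 2 and 3 say nothing about an instance in which every matching has many blocking pairs. It would be interesting to extend them to stable partitions, which always exist, and to extend Theorem 1 to graphs on which many agents must remain unmatched.

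## References

1. N. Alon, U. Feige, A. Wigderson and D. Zuckerman. Derandomized graph products. *Computational Complexity* 5, 1995.
2. I. Ashlagi, M. Braverman and G. Zhao. Welfare distribution in two-sided random matching markets. *EC*, 2023.
3. A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probability Theory and Related Fields* 168, 2017.
4. H. Bennett, D. Reichman and I. Shinkar. On percolation and NP-hardness. *Random Structures & Algorithms* 54, 2019.
5. C. T. Cheng and W. Rosenbaum. Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings. arXiv:2603.26943, 2026.
6. B. Chin and M. Michelen. The random stable roommates problem typically has no solution. arXiv:2601.07612, 2026.
7. F. Cooper and D. Manlove. Two-sided profile-based optimality in the stable marriage problem. arXiv:1905.06626, 2019.
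8. Á. Cseh, R. W. Irving and D. F. Manlove. The Stable Roommates problem with short lists. *Theory of Computing Systems* 63, 2019.
9. J. Csima and B. N. Datta. The DAD theorem for symmetric non-negative matrices. *Journal of Combinatorial Theory A* 12, 1972.
10. B. Cuckler and J. Kahn. Entropy bounds for perfect matchings and Hamiltonian cycles. *Combinatorica* 29, 2009.
11. I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM* 54, 2007.
12. T. Feder. A new fixed point approach for stable networks and stable marriages. *Journal of Computer and System Sciences* 45, 1992.
13. T. Feder. Network flow and 2-satisfiability. *Algorithmica* 11, 1994.
14. U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43, 1996.
15. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.
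16. D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
17. J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica* 182, 1999.
18. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
19. R. W. Irving. An efficient algorithm for the "stable roommates" problem. *Journal of Algorithms* 6, 1985.
20. Y. Kanoria, S. Min and P. Qian. In which matching markets does the short side enjoy an advantage? *SODA*, 2021.
21. D. E. Knuth. *Mariages stables*. Les Presses de l'Université de Montréal, 1976.
22. S. Mertens. Random stable matchings. arXiv:cond-mat/0509221, 2005.
23. M. Pęski. Large roommate problem with non-transferable random utility. *Journal of Economic Theory* 168, 2017.
24. B. Pittel. The average number of stable matchings. *SIAM Journal on Discrete Mathematics* 2, 1989.
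25. B. Pittel. On likely solutions of a stable marriage problem. *Annals of Applied Probability* 2, 1992.
26. B. Pittel. The "stable roommates" problem with random preferences. *Annals of Probability* 21, 1993.
27. P. Prosser. Stable roommates and constraint programming. *CPAIOR*, 2014.
28. J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory A* 77, 1997.
29. S. Simola and D. Manlove. Profile-based optimal stable matchings in the Roommates problem. arXiv:2110.02555, 2021.
30. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
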